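\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Seg}{\mathrm{Seg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Cond}{Condition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{H\"older regularity of optimal transport for continuous costs under a derivative-free MTW condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that optimal transport maps between densities bounded above and below on $c$-convex domains are bi-H\"older for a class of costs that are merely continuous. The MTW condition is replaced by a condition on Jeong's $c$-chords, which is closed under uniform convergence. Twist and non-degeneracy are replaced by a condition on the values of the cost, which every bi-twisted $C^1$ cost satisfies. In particular, for $C^1$ costs Loeper's property gives H\"older regularity with no hypothesis on the mixed Hessian, which need not exist. The estimates are uniform under $C^0$ perturbations of the cost within the class.
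\end{abstract}

\section{Introduction}

For the quadratic cost, Caffarelli proved that the optimal map between two densities that are bounded above and below on convex domains is H\"older continuous \cite{Caf92a,Caf92b}. For a general cost $c$, regularity is governed by the fourth order condition of Ma, Trudinger and Wang \cite{MTW}. Loeper \cite{Loe09} showed that its weak form is necessary for continuity. Figalli, Kim and McCann \cite{FKM13} showed that it gives interior H\"older estimates for smooth, bi-twisted, non-degenerate costs; see also \cite{Vet15}. Recent preprints treat the boundary under the strong MTW condition \cite{HW26} and the squared distance on closed Riemannian manifolds \cite{OAI26}.

The transport problem itself involves no derivative of $c$, and a long line of work has tried to remove the derivatives from the MTW condition. Loeper \cite{Loe09} recast it as a maximum principle along $c$-segments, now called Loeper's property. Villani \cite{Vil08} studied its stability under Gromov--Hausdorff limits. Guillen and Kitagawa \cite{GK15} introduced a quantitative version, QQconv. They pointed out that it makes sense for twisted $C^1$ costs, although their regularity theorem requires three derivatives and an invertible mixed Hessian. Jeong \cite{Jeo20} derived QQconv from Loeper's property when the mixed Hessian is Lipschitz and invertible. Other formulations for $C^2$ costs are in \cite{LT20,Ran23}, and L\'eger, Todeschi and Vialard \cite{LTV24} formulated the maximum principle on topological spaces.

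Our starting point is Jeong's paper \cite{Jeo25}. For $X_i=(x_i,u_i)$, $i=0,1$, it introduces the \emph{$c$-chord}
\begin{equation}\label{eqn: chord}
F_{X_0X_1}(x)=\sup\{-c(x,y)+h \mid -c(x_i,y)+h\le u_i,\ i=0,1\}.
\end{equation}
Jeong proves, for bi-twisted non-degenerate $C^2$ costs on $c$-convex domains, that Loeper's property holds exactly when every function lying below its chords is $c$-convex. It also holds exactly when chords agree with $c$-affine functions along $c$-segments. Thus MTW can be \emph{stated} without derivatives. The question left is whether such a statement still gives regularity when the derivatives do not exist. To our knowledge, all the regularity theorems under MTW assume at least a continuous invertible mixed Hessian.

We answer this question positively. Our \emph{chord condition} asks that the set where a chord touches a $c$-affine function can be prolonged through any point. Our \emph{coarse twist} condition asks that $c$ separate points, and that near each pair of points, in some topological charts and at a single scale, $c$ be uniformly close to a bilinear cost. Both are defined in Section \ref{sec: cost}. They are invariant under homeomorphisms, so distances and volumes have to come from the cost. Given compact sets $\Omega$ and $\Omega^*$ with non-empty interior, we put
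\begin{equation}\label{eqn: metrics}
d(x,x')=\osc_{\Omega^*}\big(c(x,\cdot)-c(x',\cdot)\big),\qquad
d^*(y,y')=\osc_{\Omega}\big(c(\cdot,y)-c(\cdot,y')\big),
\end{equation}
and we let $m$ and $m^*$ be the $n$-dimensional Hausdorff measures of these metrics.

\begin{Thm}[Main theorem]\label{thm: main}
Let $\X,\Y\subset\R^n$ be connected open sets, $n\ge2$. Let $c:\X\times\Y\to\R$ be continuous, coarsely twisted, and satisfy the chord condition. Let $\Omega\subset\X$ and $\Omega^*\subset\Y$ be compact sets with non-empty interior that are $c$-convex with respect to each other. Let $\mu\le\lambda m$ and $\nu\le\lambda m^*$ be probability measures on $\Omega$ and $\Omega^*$, and let $\gamma$ be an optimal plan.
\begin{enumerate}
\item Let $(\bar x,\bar y)\in\spt\gamma$ and $r_0>0$. Suppose that $\mu\ge m/\lambda$ on $\{x\in\Omega\mid d(x,\bar x)<r_0\}$ and $\nu\ge m^*/\lambda$ on $\{y\in\Omega^*\mid d^*(y,\bar y)<r_0\}$. Then, for all $(x,y)\in\spt\gamma$,
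\begin{equation}\label{eqn: main}
d^*(y,\bar y)\le C\,d(x,\bar x)^\alpha,\qquad d(x,\bar x)\le C\,d^*(y,\bar y)^\alpha .
\end{equation}
\item If the lower bounds hold on all of $\Omega$ and $\Omega^*$, then $\gamma$ is unique and is induced by a bi-H\"older homeomorphism $T:(\Omega,d)\to(\Omega^*,d^*)$.
\end{enumerate}
The constants $\alpha>0$ and $C$ depend only on $n,\lambda,r_0,\Omega,\Omega^*$ and $c$. The same constants serve for all costs that satisfy the hypotheses and lie in a neighbourhood of $c$ for locally uniform convergence, each cost being taken with its own metrics.
\end{Thm}

For $C^1$ costs the statement takes a classical form.

\begin{Cor}\label{cor: C1}
Let $\X,\Y\subset\R^n$ be connected open sets, $n\geq 2$, and let $c\in C^1(\X\times\Y)$ be bi-twisted. Let $\Omega\subset\X$ and $\Omega^*\subset\Y$ be compact with non-empty interior. Assume that each of the pairs $\X,\Y$ and $\Omega,\Omega^*$ is mutually $c$-convex in the usual sense, and that Loeper's property holds in both variables. Then the optimal map between two Lebesgue densities that are bounded above and below on $\Omega$ and $\Omega^*$ is a bi-H\"older homeomorphism for the Euclidean distance.
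\end{Cor}

The non-degeneracy condition, A2 in \cite{MTW}, is absent from this corollary. The main theorem also covers costs that are not differentiable, such as the squared distance between two shallow convex polyhedral caps (Example \ref{ex: caps}). Its first part needs no convexity of $\spt\mu$ or $\spt\nu$. On the other hand, we do use the hypotheses on a neighbourhood of $\Omega\times\Omega^*$, coarse twist allows only small corners in the cost, and the exponent is not explicit.

The proof has three new ingredients. The first is a rigidity theorem (Theorem \ref{thm: normal}): under the chord condition, a cost that is almost bilinear at one scale is almost bilinear at every pair of scales, in coordinates given by the cost. The factor in front of the bilinear form replaces the mixed Hessian. We only control how fast it varies with the scales, and we do not prove that it is bounded. The other two ingredients make such a bound unnecessary. They are a quantitative form of Loeper's property (Lemma \ref{lem: harnack}) and a comparison of volumes on $c$-convex sets of arbitrary eccentricity (Proposition \ref{prop: volume}).

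Several ideas are borrowed. The coordinates are analogous to the distance coordinates on Alexandrov spaces \cite{BGP92}. Lemma \ref{lem: web} is a quantitative version of the classical argument for three parallel foliations. The volume estimate adapts the observation of Debreu and Koopmans \cite{DK82} that a quasiconvex sum of two non-constant functions of separate variables has a convex summand. The comparison of a section with its polar set in Section \ref{sec: proof} follows \cite{Caf92b,FKM13,GK15}, and it uses the measures only through doubling properties, as in \cite{JS22}.

Section \ref{sec: cost} states the conditions and derives Corollary \ref{cor: C1} from the main theorem. Section \ref{sec: normal} proves the rigidity theorem. Section \ref{sec: segments} studies $c$-segments and volumes, and Section \ref{sec: proof} proves the main theorem.

\subsection*{Notations}
We write $B_r(x)$ for the \emph{closed} Euclidean ball, and $B_r=B_r(0)$. Both the Euclidean norm and Lebesgue measure are written $|\cdot|$. The relation $a\approx b$ means $C^{-1}b\le a\le Cb$. A function is quasiconvex if its sublevel sets are convex. The \emph{cross-difference} of $c$ is
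\[
\Delta(x,x';y,y')=-c(x',y')+c(x,y')+c(x',y)-c(x,y).
\]
It equals $\ip{x'-x}{y'-y}$ when $c=-\ip{x}{y}$. It is additive in each pair of arguments; for instance $\Delta(x,x'';y,y')=\Delta(x,x';y,y')+\Delta(x',x'';y,y')$. The \emph{dual} of a statement is obtained by exchanging $\X$ and $\Y$. Our hypotheses are symmetric, so every lemma holds together with its dual.

\section{Conditions on the cost function}\label{sec: cost}

\subsection{The chord condition and coarse twist}

\begin{Def}
Let $x_0,x_1\in\X$, $y\in\Y$ and $X_i=(x_i,-c(x_i,y))$. We put
\[
\Seg_y[x_0,x_1]=\{x\in\X\mid F_{X_0X_1}(x)=-c(x,y)\}.
\]
The set $\Seg_x[y_0,y_1]\subset\Y$ is defined dually.
\end{Def}

Taking the largest admissible $h$ in \eqref{eqn: chord} gives
\[
F_{X_0X_1}(x)+c(x,y)=\sup_{w\in\Y}\min_{i=0,1}\Delta(x_i,x;y,w).
\]
Hence $x\in\Seg_y[x_0,x_1]$ if and only if every function $f=c(\cdot,y)-c(\cdot,w)$ satisfies $f(x)\le\max\{f(x_0),f(x_1)\}$. Equivalently,
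\begin{equation}\label{eqn: seg}
\Delta(x_0,x;y,w)>0\ \Longrightarrow\ \Delta(x,x_1;y,w)\ge0\qquad\text{for all }w\in\Y.
\end{equation}

\begin{Cond}[Chord condition]\label{cond: chord}
For all $x_0,x\in\X$, $y\in\Y$, and every compact neighbourhood $K\subset\X$ of $x$, there is $x_1\in\partial K$ with $x\in\Seg_y[x_0,x_1]$. The dual statement holds as well.
\end{Cond}

In the next condition, $\epsilon_n>0$ is a dimensional constant fixed in Theorem \ref{thm: normal}.

\begin{Cond}[Coarse twist]\label{cond: twist}
\leavevmode
\begin{enumerate}
\item[(a)] If $y\ne y'$, then $c(\cdot,y)-c(\cdot,y')$ is not constant on any non-empty open set. The dual statement holds as well.
\item[(b)] For every $(\bar x,\bar y)\in\X\times\Y$ there are $a>0$ and continuous injections $\chi:B_1\to\X$, $\chi^*:B_1\to\Y$ with $\chi(0)=\bar x$, $\chi^*(0)=\bar y$, such that for all $z,z',w,w'\in B_1$
\[
\big|a\,\Delta(\chi(z),\chi(z');\chi^*(w),\chi^*(w'))-\ip{z'-z}{w'-w}\big|<\epsilon_n .
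\]
\end{enumerate}
\end{Cond}

By (a), the functions in \eqref{eqn: metrics} are continuous metrics on $\X$ and $\Y$.

\begin{Def}\label{def: convex}
The sets $\Omega$ and $\Omega^*$ are \emph{$c$-convex with respect to each other} if the following statement and its dual hold: for $x_0,x_1\in\Omega$ and $y\in\Omega^*$, the points $x_0,x_1$ lie in a connected subset of $\Omega\cap\Seg_y[x_0,x_1]$.
\end{Def}

\begin{Rmk}
Condition \ref{cond: chord} passes to locally uniform limits, because $\partial K$ is compact and the inequality $\min_i\Delta(x_i,x;y,w)\le0$ is closed. For given $\chi,\chi^*,a$, the inequality in Condition \ref{cond: twist}(b) persists under uniformly small perturbations.
\end{Rmk}

\subsection{Differentiable and non-differentiable costs}

A $C^1$ cost is \emph{bi-twisted} if $p_y=-D_yc(\cdot,y)$ and $q_x=-D_xc(x,\cdot)$ are injective for all $x,y$. Sets $A\subset\X$ and $A^*\subset\Y$ are mutually $c$-convex \emph{in the usual sense} if $p_y(A)$ and $q_x(A^*)$ are convex for all $y\in A^*$, $x\in A$. \emph{Loeper's property in both variables} means that each $c(\cdot,y)-c(\cdot,w)$ is quasiconvex in the coordinate $p_y$, and dually.

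\begin{Prop}\label{prop: C1}
Let $c$ be $C^1$ and bi-twisted. Then $c$ is coarsely twisted, and $d,d^*$ are bi-Lipschitz equivalent to the Euclidean distance on compact sets. If $\X,\Y$ are mutually $c$-convex in the usual sense, then the chord condition is equivalent to Loeper's property in both variables.
\end{Prop}

\begin{proof}
Condition \ref{cond: twist}(a) is clear. By invariance of domain, $p_y$ and $q_x$ are homeomorphisms onto open sets. Fix a small $\rho>0$ and put $\chi^*(w)=q_{\bar x}^{-1}(q_{\bar x}(\bar y)+\rho w)$ and $\chi(z)=\bar x+rz$. The cross-difference is then $r\rho\ip{z'-z}{w'-w}+o(r)$ uniformly as $r\to0$, which gives (b).

On compact sets $c$ is Lipschitz, so $d(x,x')\le C|x-x'|$. Suppose that $d(x_k,x_k')/|x_k-x_k'|\to0$ in a compact set. Along a subsequence, $x_k$ and $x_k'$ have a common limit $x$, and the directions of $x_k'-x_k$ converge to a unit vector $e$. Then $\ip{q_x}{e}$ is constant on $\Omega^*$. This is impossible because $q_x$ is open.

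Loeper's property says that $x\in\Seg_y[x_0,x_1]$ whenever $p_y(x)\in[p_y(x_0),p_y(x_1)]$. It implies the chord condition, because every ray from $p_y(x)$ meets $p_y(\partial K)$. For the converse we use an observation from \cite{Loe09,LTV24}. Differentiating \eqref{eqn: seg} at $w=y$ shows that no linear function is larger at $p_y(x)$ than at both points $p_y(x_i)$. Thus
\begin{equation}\label{eqn: straight}
x\in\Seg_y[x_0,x_1]\ \Longrightarrow\ p_y(x)\in[p_y(x_0),p_y(x_1)].
\end{equation}
Now let $p_y(x)$ lie strictly between $p_y(x_0)$ and $p_y(x_1)$. Choose a compact neighbourhood $K$ of $x$ with $p_y(K)$ convex and $x_1\in\partial K$. By \eqref{eqn: straight}, the point supplied by the chord condition must be $x_1$.
\end{proof}

Under Loeper's property, $c$-convexity in the usual sense implies that of Definition \ref{def: convex}. So Corollary \ref{cor: C1} follows from Proposition \ref{prop: C1} and Theorem \ref{thm: main}.

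\begin{Ex}\label{ex: caps}
Let $f,g:\R^n\to\R$ be convex and $\ell$-Lipschitz, with $4\ell^2<\epsilon_n$. Let $c(x,y)=\frac12|(x,f(x))-(y,g(y))|^2$. The smooth case of this cost appears in \cite{MTW}. We have
\[
\Delta(x,x';y,y')=\ip{x'-x}{y'-y}+(f(x')-f(x))(g(y')-g(y)).
\]
Hence $c$ is coarsely twisted, and $d,d^*$ are comparable to the Euclidean distance.

Given $y$, take $\zeta\in\partial g(y)$. The map $p(x)=x+f(x)\zeta$ is a homeomorphism of $\R^n$. The function $f\circ p^{-1}$ is convex, since its epigraph is the image of that of $f$ under $(x,t)\mapsto(x+t\zeta,t)$. Up to a constant, $c(\cdot,y)-c(\cdot,w)$ equals
\[
\ip{p}{w-y}+f\cdot\big(g(w)-g(y)-\ip{\zeta}{w-y}\big),
\]
which is convex in $p$. So the chord condition holds, and sublevel sets of $f$ and $g$ are $c$-convex with respect to each other. The main theorem applies to any compact sublevel sets with non-empty interior, even if $f$ and $g$ fail to be differentiable on dense sets.
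\end{Ex}

From now on $c$ is continuous and satisfies Conditions \ref{cond: chord} and \ref{cond: twist}.

\section{Normal charts}\label{sec: normal}

\subsection{Differences of $c$-affine functions}

In this subsection $C$ depends only on $n$. Write $\epsilon_n=\delta^3$, with $\delta$ small. Fix $(\bar x,\bar y)$ and use $\chi,\chi^*$ as coordinates. After dilating them and multiplying $c$ by a positive constant, we have
\begin{equation}\label{eqn: window}
|\Delta(x,x';y,y')-\ip{x'-x}{y'-y}|\le\delta\qquad\text{for }x,x',y,y'\in B_{1/\delta}.
\end{equation}
This says nothing about small $y'-y$. The chord condition will supply the missing information.

\begin{Def}
A function $f$ on $B_{10}$ \emph{has direction $v$ with error $t$}, where $|v|=1$, if $f(x')>f(x)$ whenever $\ip{x'-x}{v}>t$.
\end{Def}

Two directions $v,v'$ of $f$ with error $t$ satisfy $|v-v'|\le2t$. To see this, test with $x'-x=(v-v')/|v-v'|$.

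\begin{Lem}\label{lem: web}
Let $v_1\perp v_2$ be unit vectors and let $t>0$ be small. Suppose that $f$, $g$ and $f+g$ have directions $v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$ with error $t$. Then there is $a>0$ such that
\[
|f(x)-f(0)-a\ip{x}{v_1}|\le C\sqrt t\,a\qquad\text{for }x\in B_1 .
\]
\end{Lem}

\begin{proof}
Put $F(s)=f(sv_1)$ and $G(s)=g(sv_2)$. Then $f(x)$ lies between the two values $F(\ip{x}{v_1}\pm2t)$, and similarly for $g$. The function $f+g$ is larger at $(s+\ell+2t)v_1+s'v_2$ than at $sv_1+(s'+\ell)v_2$. Therefore
\[
F(s+\ell+4t)-F(s-2t)>G(s'+\ell-2t)-G(s'+2t).
\]
So, among intervals in $[-5,5]$, every increment of $F$ over a length $l+10t$ exceeds every increment of $G$ over a length $l$. The same holds with $F$ and $G$ exchanged. Hence every increment of $F$ over a length $l+20t$ exceeds every increment of $F$ over a length $l$.

Take $l=\sqrt t$, and let $al>0$ be the supremum of the increments of $F$ over the length $l$. The increments over the length $l(1+20l)$ are at least $al$. Adding increments over consecutive intervals of either length, and using that $F(s')>F(s)$ for $s'>s+t$, we get $|F(s)-F(0)-as|\le Cla$ for $|s|\le2$. The lemma follows.
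\end{proof}

\begin{Lem}\label{lem: direction}
Let $y\ne y'$ be in $B_{10}$. Then $f=\Delta(0,\cdot\,;y,y')$ has a direction $v(y,y')$ with error $C\delta$. Moreover, if $x\in B_{10}$, $|v|=1$ and $y\in\Seg_x[y-v,y']$, then $|v-v(y,y')|\le C\delta$.
\end{Lem}

\begin{proof}
Call a vector $v$ as in the last sentence an \emph{upper vector at $x$}. One exists, by the chord condition with $K=B_1(y)$. If $z\in B_{1/\delta}$ and $\ip{z-x}{v}>\delta$, then $\Delta(x,z;y-v,y)>0$ by \eqref{eqn: window}. The dual of \eqref{eqn: seg} then gives $f(z)\ge f(x)$. Exchanging $y$ and $y'$, we also find at each $\tilde x\in B_{10}$ a unit \emph{lower vector} $\tilde v$, such that $f(z)\le f(\tilde x)$ when $\ip{z-\tilde x}{\tilde v}<-\delta$.

Suppose that $f(x)\ge f(\tilde x)$. On the intersection of these two open half-spaces with $B_{1/\delta}$, the function $f$ is constant. By Condition \ref{cond: twist}(a), the intersection is empty. Testing with $z=(v-\tilde v)/(2\delta|v-\tilde v|)$ gives $|v-\tilde v|\le44\delta$. This applies when $x=\tilde x$, and it applies to any two points in one of the two orders. So all upper and lower vectors at all points of $B_{10}$ are within $C\delta$ of each other.

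Let $v(y,y')$ be one of them. Then $f(x')\ge f(x)$ for $x,x'\in B_{10}$ with $\ip{x'-x}{v(y,y')}>C\delta$. If this product exceeds $2C\delta$, the inequality is strict, since otherwise $f$ would be constant near $(x+x')/2$.
\end{proof}

The dual lemma defines a vector $v(x,x')$ for $x\neq x'$.

\begin{Lem}\label{lem: sign}
Let $x\ne x'$ and $y\ne y'$ be in $B_1$. If $\ip{v(x,x')}{v(y,y')}>C\delta$, then $\Delta(x,x';y,y')\ge0$.
\end{Lem}

\begin{proof}
Choose a unit vector $v$ with $x\in\Seg_y[x-v,x']$. Then $|v-v(x,x')|\le C\delta$, so Lemma \ref{lem: direction} gives $\Delta(x-v,x;y,y')>0$. Now apply \eqref{eqn: seg}.
\end{proof}

\begin{Lem}\label{lem: affine}
For $y\ne y'$ in $B_1$ there is $a>0$ such that
\[
|\Delta(0,x;y,y')-a\ip{x}{v(y,y')}|\le C\sqrt\delta\,a\qquad\text{for }x\in B_1.
\]
\end{Lem}

\begin{proof}
Let $f=\Delta(0,\cdot\,;y,y')$ and $v_1=v(y,y')$. Since $n\ge2$, there is a unit vector $v_2\perp v_1$. As $f(v_1)>f(v_2)$, the set
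\[
K=\{w\in B_5(y')\mid\Delta(v_2,v_1;y,w)\ge0\}
\]
is a compact neighbourhood of $y'$. Choose $y''\in\partial K$ with $y'\in\Seg_0[y'-v_2,y'']$. By Lemma \ref{lem: direction}, $g=\Delta(0,\cdot\,;y',y'')$ has direction $v_2$ with error $C\delta$.

Suppose that $|y''-y'|=5$. By \eqref{eqn: window}, $g$ also has direction $(y''-y')/5$ with error $\delta$, so $y''=y'+5v_2+O(\delta)$. Then $\Delta(v_2,v_1;y,y'')\le2\sqrt2-5+C\delta<0$, a contradiction. Hence $|y''-y'|<5$. Since $y''\in\partial K$, the function $h=f+g=\Delta(0,\cdot\,;y,y'')$ satisfies $h(v_1)=h(v_2)$.

We have $h(z)>h(0)$ whenever $\ip{z}{v_1}$ and $\ip{z}{v_2}$ both exceed $C\delta$. In particular $y''\ne y$, and $v_3=v(y,y'')$ satisfies $\ip{z}{v_3}\ge-C\delta$ for all such $z\in B_{10}$. So the component of $v_3$ orthogonal to $v_1,v_2$ is $O(\delta)$, and $\ip{v_1+v_2}{v_3}\ge-C\delta$. Also $|\ip{v_1-v_2}{v_3}|\le C\delta$, because $h(v_1)=h(v_2)$. Thus $v_3=(v_1+v_2)/\sqrt2+O(\delta)$, and Lemma \ref{lem: web} applies with $t=C\delta$.
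\end{proof}

\subsection{Normal charts and their properties}

We fix
\[
\theta=\frac1{200n},\qquad\eta=\frac{\theta}{100}.
\]

\begin{Def}
A \emph{normal chart} consists of sets $U\subset\X$ and $V\subset\Y$, each identified with $B_1$ by a homeomorphism, such that the following hold after $\Delta$ is multiplied by a positive constant.
\begin{enumerate}
\item[(N1)] For $x,x'\in U$ and $y,y'\in V$,
\[
|\Delta(x,x';y,y')-\ip{x'-x}{y'-y}|\le\eta\min\{|x'-x|,|y'-y|\}.
\]
\item[(N2)] For all balls $B\subset U$ and $B^*\subset V$, of radii $r$ and $\rho$, there is a number $A=A(B,B^*)>0$ such that for $x,x'\in B$ and $y,y'\in B^*$,
\[
|\Delta(x,x';y,y')-A\ip{x'-x}{y'-y}|\le\eta Ar\rho .
\]
\end{enumerate}
\end{Def}

\begin{Thm}\label{thm: normal}
If $\epsilon_n$ is small enough, then every $(\bar x,\bar y)\in\X\times\Y$ is the centre of a normal chart.
\end{Thm}

\begin{proof}
\emph{Step 1)} In the coordinates of \eqref{eqn: window}, define on $B_1$
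\[
\Phi(x)=\big(\Delta(0,x;0,e_i)\big)_{i=1}^n,\qquad\Phi^*(y)=\big(\Delta(0,e_i;0,y)\big)_{i=1}^n .
\]
With $a$ as in Lemma \ref{lem: affine}, we have
\begin{equation}\label{eqn: Phi}
\Phi^*(y')-\Phi^*(y)=a\big(v(y,y')+O(\sqrt\delta)\big).
\end{equation}
So $\Phi^*$ is injective. Also $|\Phi^*(y)-y|\le C\delta$, so its image contains $B_{1/2}$ by Brouwer's theorem. The same holds for $\Phi$. Lemma \ref{lem: affine} and \eqref{eqn: Phi} give
\[
|\Delta(x,x';y,y')-\ip{\Phi(x')-\Phi(x)}{\Phi^*(y')-\Phi^*(y)}|\le C\sqrt\delta\,|\Phi^*(y')-\Phi^*(y)|,
\]
and the dual inequality holds too.

Take $100\Phi$ and $100\Phi^*$ as new coordinates, ranging over $B_{50}$, and multiply $\Delta$ by $10^4$. Then (N1) holds if $\delta$ is small. By Lemma \ref{lem: sign} and \eqref{eqn: Phi}, in the new coordinates on $B_{50}$,
\begin{equation}\label{eqn: cone}
\ip{x'-x}{y'-y}>C\sqrt\delta\,|x'-x||y'-y|\ \Longrightarrow\ \Delta(x,x';y,y')>0 .
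\end{equation}
The conclusion is strict because otherwise $\Delta(x,\cdot\,;y,y')$ would vanish near $(x+x')/2$.

\emph{Step 2)} Property \eqref{eqn: cone} is unchanged by translations and dilations of each variable separately. So to prove (N2) we may take $B=B^*=B_1$, with \eqref{eqn: cone} valid on $B_{10}$. Put $\beta(x,y)=\Delta(0,x;0,y)$, $M=\max_{B\times B^*}|\beta|$ and $e=\delta^{1/4}M$.

Given $0\ne y\in B^*$, choose $y^\perp\perp y$ with $|y^\perp|=|y|$. By \eqref{eqn: cone}, Lemma \ref{lem: web} applies with $t=C\sqrt\delta$ to $\beta(\cdot,y)$ and $\Delta(0,\cdot\,;y,y+y^\perp)$. So $\beta(\cdot,y)$ is a multiple of $\ip{\cdot}{y}$ up to an error $O(e)$. The dual statement also holds. Hence
\[
\beta(x,y)=\sum_{i,j}x_iy_j\,\beta(e_i,e_j)+O(e),\qquad\text{and}\quad\beta(x,y)=O(e)\ \text{ if }x\perp y.
\]
Testing with the pairs $(e_i,e_j)$ and $(\frac{e_i+e_j}2,\frac{e_i-e_j}2)$, $i\neq j$, gives $\beta(x,y)=A\ip{x}{y}+O(e)$, where $A=\beta(e_1,e_1)>0$. For small $\delta$ it follows that $M\le2A$, and then (N2) holds.
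\end{proof}

\begin{Lem}\label{lem: slow}
In a normal chart, $A(B,V)$ and $A(U,B^*)$ lie in $[2/3,3/2]$. For balls $B'\subset B\subset U$ of radii $r',r$ and $B'^*\subset B^*\subset V$ of radii $\rho',\rho$,
\begin{equation}\label{eqn: slow}
\frac12\Big(\frac{r'\rho'}{r\rho}\Big)^{\theta}\le\frac{A(B',B'^*)}{A(B,B^*)}\le2\Big(\frac{r'\rho'}{r\rho}\Big)^{-\theta}.
\end{equation}
This inequality needs only (N2), with $15\eta$ in place of $\eta$.

Let $y\ne y'$ be in $B_{2/3}$, $f=\Delta(0,\cdot\,;y,y')$ and $v=(y'-y)/|y'-y|$. Then $\osc_Uf\approx|y'-y|$, and for $B'=B_{r'}(x)\subset B$,
\begin{equation}\label{eqn: osc}
\frac1C\Big(\frac{r'}r\Big)^2\le\frac{\osc_{B'}f}{\osc_Bf}\le C\Big(\frac{r'}r\Big)^{1/2},\qquad
\pm\big(f(x\pm r'v)-f(x)\big)\ge\frac13\osc_{B'}f .
\end{equation}
\end{Lem}

\begin{proof}
Test (N1) and (N2) at the end points of parallel diameters. This gives the first claim. The same test, with $15\eta$ in (N2), shows that $A$ changes by a factor in $[1-15\eta,1+15\eta]$ when one ball is replaced by a sub-ball of at least half the radius. One passes from $(B,B^*)$ to $(B',B'^*)$ in at most $2+\log_2(r\rho/(r'\rho'))$ such steps, which gives \eqref{eqn: slow}. For the remaining claims, apply (N2) and \eqref{eqn: slow} with $B^*$ the ball of diameter $[y,y']$, which is contained in $V$.
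\end{proof}

From now on $\Omega$ and $\Omega^*$ are as in the main theorem.

\begin{Lem}\label{lem: atlas}
There are $L\geq 1$ and a family of at most $L$ normal charts with the following properties and their duals.
\begin{enumerate}
\item The interiors of the sets $B_{1/8}\times B_{1/8}$ of the charts cover $\Omega\times\Omega^*$.
\item In each chart, the constant multiplying $\Delta$ lies in $[1/L,L]$, and $d$ is $L$-bi-Lipschitz equivalent to the coordinate distance on $B_{1/2}$.
\item In each chart, $d(x,x')\ge1/L$ for $x\in B_{1/8}$ and $x'\in\Omega\setminus B_{1/4}$.
\end{enumerate}
One value of $L$ serves for all costs that satisfy Conditions \ref{cond: chord} and \ref{cond: twist} and are uniformly close to $c$ on a suitable compact set.
\end{Lem}

\begin{proof}
By compactness, we only have to compare $d$ with the coordinate distance near a point $\bar x\in B_{1/2}$ of a chart $U\times V$. Take a compact connected subset of $\Y$ that contains $\Omega^*$ and $V$. Cover it by the interiors of finitely many $V_j$, where $U_j\times V_j$ are normal charts centred at $\bar x$ and at points of this set. Add $U\times V$ to this list.

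By the dual of Lemma \ref{lem: slow}, if $W\subset V_j$ contains a ball, then $\osc_W(c(x,\cdot)-c(x',\cdot))$ is comparable to the coordinate distance of $U_j$ for $x,x'\in B_{2/3}$. The constant depends only on the radius of the ball and on the multiple of $\Delta$. Taking $W=V_i\cap V_j$ for overlapping charts, we see that all the coordinate distances are comparable near $\bar x$. Finally, $d$ is at most the sum of the oscillations over the $V_j$, and at least the oscillation over a ball in some $V_j\cap\Omega^*$. This proves the comparison.

Only finitely many triples $(\chi,\chi^*,a)$ have been used. They remain admissible for nearby costs, and the maps $\Phi,\Phi^*$ and their inverses depend continuously on the cost in the uniform norm. So the open covers, the balls in the overlaps, and the positive lower bounds for $d,d^*$ on compact sets of distinct pairs all persist. This gives the last claim.
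\end{proof}

We fix this family. A \emph{chart at $(x,y)$} is one of its members with $(x,y)\in B_{1/8}\times B_{1/8}$. A constant is \emph{universal} if it depends only on $n$ and $L$. Since $\Omega$ and $\Omega^*$ are connected, their diameters are universally bounded. For $x,x'\in\Omega$ and $y,y'\in\Omega^*$ we have
\begin{equation}\label{eqn: holder}
|\Delta(x,x';y,y')|\le\min\{d,\ d^*,\ C d^{1/2}d^*,\ Cd\,(d^*)^{1/2}\},
\end{equation}
where $d=d(x,x')$, $d^*=d^*(y,y')$ and $C$ is universal. The first two bounds hold by definition. The last two follow from \eqref{eqn: osc} if $d,d^*<1/L$, and from the first two otherwise.

\section{$c$-segments and volumes}\label{sec: segments}

In this section all constants are universal unless another dependence is indicated.

\subsection{Straightening the $c$-segments}

We call $y_0\in\Omega^*$ \emph{regular} if two things hold. First, in every chart with $y_0\in B_{1/8}$, the derivative
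\begin{equation}\label{eqn: p}
p(x)=D_w\big|_{w=y_0}\Delta(0,x;y_0,w)
\end{equation}
exists for all $x\in B_{1/2}$. Second, the changes of $y$-coordinates between these charts are differentiable at $y_0$.

Almost every point for $m^*$ is regular. Indeed, the changes of coordinates are bi-Lipschitz, and $\Delta(0,x;0,\cdot)$ is Lipschitz. So Rademacher's theorem handles the changes of coordinates and a countable dense set of $x$. The other $x$ follow because, by \eqref{eqn: osc}, the Lipschitz constant of $\Delta(x,x';0,\cdot)$ on $B_{1/2}$ is at most $C|x-x'|^{1/2}$.

For the rest of the section we fix a regular point $y_0$.

\begin{Lem}\label{lem: local}
Let $x_0\in\Omega$ and take a chart at $(x_0,y_0)$. The map \eqref{eqn: p} is injective on $B_{1/3}$ and satisfies $|p(x)-p(x')|\le C|x-x'|^{1/2}$ there. The image $p(B_{1/4})$ contains a ball $W=B_{s_0}(p(x_0))$, with $s_0=s_0(n)$, on which the following hold.
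\begin{enumerate}
\item In the coordinates $(\xi,y)\in W\times V$, where $\xi=p(x)$, property \emph{(N2)} holds with $15\eta$ in place of $\eta$ and with factors $\tilde A$.
\item For $B_s(\xi)\subset W$, put $\Lambda(\xi,s)=|p^{-1}(B_s(\xi))|^{1/n}/s$. Then $\Lambda(p(x_0),s_0)\approx1$,
\[
\Lambda(\xi,s)\approx\tilde A(B_s(\xi),V),\qquad\text{and}\quad|p^{-1}(\xi')-p^{-1}(\xi)|\approx s\Lambda(\xi,s)\ \text{ if }|\xi'-\xi|=s.
\]
\item For every $w\in\Y$, the function $\Delta(x_0,p^{-1}(\cdot);y_0,w)$ is quasiconvex on $W$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $B\subset B_{1/2}$ have radius $r$. By Lemma \ref{lem: slow}, $A(B,B_\rho(y_0))$ lies in $[r^\theta/3,3r^{-\theta}]$. Let $A_0=A_0(B)$ be a limit point as $\rho\to0$. Dividing (N2) by $\rho$ gives
\begin{equation}\label{eqn: homothety}
|p(x'')-p(x')-A_0(x''-x')|\le\eta A_0r\qquad\text{for }x',x''\in B.
\end{equation}
Taking $B$ of diameter $[x',x'']$ proves the injectivity and the H\"older bound. By Brouwer's theorem, $p(B_r(x))\supset B_{A_0r/2}(p(x))$. Choose $s_0$ such that $A_0r\ge6s_0$ whenever $r=1/16$. Then $p^{-1}$ is defined and continuous on $B_{3s_0}(p(x_0))$, with values in $B_{3/16}$.

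Let $B_s(\xi)\subset W$ and $\xi=p(x)$. By \eqref{eqn: homothety}, the quantity $rA_0(B_r(x))$ drops by a factor at most $5/2$ when $r$ is halved, and it tends to $0$ with $r$. So there is $r\le1/16$ with $2s\le A_0r\le5s$. Then
\[
B_{r/10}(x)\subset p^{-1}(\operatorname{Int}B_s(\xi))\subset B_r(x).
\]
Substituting \eqref{eqn: homothety} into (N2) gives (1), with $\tilde A(B_s(\xi),B^*)=A(B_r(x),B^*)/A_0$. In particular $\tilde A(B_s(\xi),V)\approx r/s$, and (2) follows.

For (3), let $\xi$ lie strictly between $\xi_0,\xi_1\in W$. Apply the chord condition to $p^{-1}(\xi_0)$, $p^{-1}(\xi)$ and $K=p^{-1}(B_{|\xi_1-\xi|}(\xi))$. The proof of \eqref{eqn: straight} applies to $p$. It shows that the resulting point of $\partial K$ is $p^{-1}(\xi_1)$.
\end{proof}

We now make $p$ global. Fix $x_*\in\Omega$ and one of the $y$-coordinate systems used above, and put $p(x)=D_w|_{w=y_0}\Delta(x_*,x;y_0,w)$. Since $\Omega$ is connected and $\Delta$ is additive, this is defined on a neighbourhood of $\Omega$. In each chart it differs from \eqref{eqn: p} by a universally bi-Lipschitz affine map.

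\begin{Lem}\label{lem: global}
The map $p$ is a homeomorphism from $\Omega$ onto a convex body of diameter at most $C$. For $x_0,x_1\in\Omega$ and $t\in[0,1]$, define $x_t\in\Omega$ by $p(x_t)=(1-t)p(x_0)+tp(x_1)$. Then $x_t\in\Seg_{y_0}[x_0,x_1]$ and
\begin{equation}\label{eqn: qs}
d(x_0,x_t)\le Ct^{1/2}d(x_0,x_1).
\end{equation}
\end{Lem}

\begin{proof}
Let $Z\subset\Omega\cap\Seg_{y_0}[x_0,x_1]$ be connected and contain $x_0,x_1$. By \eqref{eqn: straight} and connectedness, $p(Z)=[p(x_0),p(x_1)]$. If $p(x_0)=p(x_1)$, local injectivity forces $Z$ to be a point. So $p$ is injective on $\Omega$, its image is convex, and $x_t\in Z$. The image has non-empty interior by invariance of domain. Its diameter is bounded because there are at most $L$ charts.

Suppose that $|p(x_1)-p(x_0)|$ is less than a small universal constant. By uniqueness of lifts, $x_t$ is given by the local inverse of Lemma \ref{lem: local}. Part (2) of that lemma and \eqref{eqn: slow} give \eqref{eqn: qs}, and also $d(x_0,x_1)\le C|p(x_1)-p(x_0)|^{1/2}$. This last bound then holds for all pairs in $\Omega$. It implies \eqref{eqn: qs} in the remaining case, where $d(x_0,x_1)\ge1/C$ by the H\"older bound for $p$.
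\end{proof}

In particular, $\Omega$ and dually $\Omega^*$ are the closures of their interiors. So regular points are dense in both.

\subsection{A quantitative form of Loeper's property}

The next lemma replaces QQconv.

\begin{Lem}\label{lem: harnack}
For $\tau\in(0,1)$ there is $\kappa(\tau)\in(0,1)$ with the following property. Let $x_t$ be as in Lemma \ref{lem: global}, $w\in\Omega^*$ and $f=c(\cdot,y_0)-c(\cdot,w)$. If $f(x_0)\le a_0\le a_1$ and $f(x_1)\le a_1$, then
\[
f(x_t)\le a_1-\kappa(\tau)(a_1-a_0)\qquad\text{for }0\le t\le1-\tau .
\]
\end{Lem}

\begin{proof}
The function $t\mapsto f(x_t)$ is quasiconvex, so we may assume $f(x_0)<f(x_1)$. Divide $[0,1]$ into $N\ge1/\tau$ equal steps, with $N$ larger than a universal constant. Let $z_0,z_1,z_2$ be the points $x_t$ at three consecutive nodes. Then $z_1\in\Seg_{y_0}[z_0,z_2]$. By Lemma \ref{lem: local}(2) and \eqref{eqn: qs}, the distances $d(z_0,z_1)$ and $d(z_1,z_2)$ are comparable and less than $1/L$. We claim that, for a universal $\kappa_0\in(0,1)$,
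\begin{equation}\label{eqn: step}
a:=f(z_1)-f(z_0)>0\ \Longrightarrow\ f(z_2)-f(z_1)\ge\kappa_0a.
\end{equation}

Work in a chart at $(z_1,w)$. For $0\le\rho\le1/8$ put
\[
w_\rho=w-\rho\frac{z_2-z_1}{|z_2-z_1|},\qquad g(\rho)=-\Delta(z_1,z_2;w,w_\rho).
\]
By \eqref{eqn: osc}, $|\Delta(z_0,z_1;w,w_\rho)|\le Cg(\rho)$. By (N1) and $a\le d(z_0,z_1)$, we have $g(1/8)\ge a/C$. So for small $\kappa_0$ there is $\rho$ with $g(\rho)=\kappa_0a$, and
\[
\Delta(z_0,z_1;y_0,w_\rho)\ge a-C\kappa_0a>0.
\]
Now \eqref{eqn: seg} gives $0\le\Delta(z_1,z_2;y_0,w_\rho)=f(z_2)-f(z_1)-\kappa_0a$. This proves \eqref{eqn: step}.

Some step has increment at least $(f(x_1)-f(x_0))/N$. By \eqref{eqn: step}, the last step has increment at least $\kappa(f(x_1)-f(x_0))$, where $\kappa=\kappa_0^N/N$. For $t\le1-1/N$, quasiconvexity now gives $f(x_t)\le\kappa f(x_0)+(1-\kappa)f(x_1)$.
\end{proof}

\subsection{The volume of $c$-convex sets}

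Sections of a potential can be arbitrarily thin, so we need to control the Jacobian of $p^{-1}$ on every line. Estimate \eqref{eqn: slow} loses a power of the scale. The next lemma removes this loss at most points of each line.

\begin{Lem}\label{lem: line}
In the setting of Lemma \ref{lem: local}, let $I$ be a segment of length $\ell$ and midpoint $\xi_I$, with $B_{2\ell}(\xi_I)\subset W$. Then, for both signs,
\begin{equation}\label{eqn: line}
\int_I\ \sup_{0<s\le\ell}\Big(\frac{\Lambda(\xi,s)}{\Lambda(\xi_I,\ell)}\Big)^{\pm2n}d\mathcal H^1(\xi)\le C\ell .
\end{equation}
\end{Lem}

\begin{proof}
Translate and dilate the two variables, and apply the same rotation to both. We arrange that $B_{2\ell}(\xi_I)$ becomes $B_1$, that $I=[-\frac14,\frac14]e_1$, and that $B_{1/2}(y_0)$ becomes $B_4$. Multiply $\Delta$ and $\Lambda$ by constants so that $\tilde A(B_1,B_4)=1$ and $\Lambda(0,\frac12)=1$. For $\xi,\xi'\in B_{1/2}$ and $y,y'\in B_2$, put $\omega=|\xi'-\xi||y'-y|$. Lemma \ref{lem: local}(1) and \eqref{eqn: slow} give
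\begin{equation}\label{eqn: power}
\begin{aligned}
|\Delta(\xi,\xi';y,y')|&\le C\omega^{1-\theta},\\
\Delta(\xi,\xi';y,y')&\ge\omega^{1+\theta}/C\qquad\text{if }\ip{\xi'-\xi}{y'-y}\ge\omega/10 .
\end{aligned}
\end{equation}
For $|\sigma|\le1$ consider the quasiconvex functions
\[
u_\sigma(t,z)=\Delta(0,te_1+ze_2;0,e_2-\sigma e_1).
\]

\emph{Step 1) Most points of $I$ lie on a level curve that is almost flat.}
By \eqref{eqn: power}, $u_{-1/2}$ is strictly increasing in $t$ and $u_{1/2}$ is strictly decreasing. For $|t|<\frac12$, let $\sigma(t)$ be the largest $\sigma\in[-\frac12,\frac12]$ such that $u_\sigma(t',0)\ge u_\sigma(t,0)$ for all $t'\in(t,\frac12)$. Then $\sigma(t)<\frac12$. For $\sigma(t)<\sigma\leq\frac12$, quasiconvexity gives $u_\sigma(t',0)\ge u_\sigma(t,0)$ for all $t'<t$. Letting $\sigma\downarrow\sigma(t)$, we see that $t$ minimizes $u_{\sigma(t)}(\cdot,0)$.

For $\sigma<\sigma'$, the difference $u_\sigma-u_{\sigma'}$ is strictly increasing in $t$. So $\sigma(\cdot)$ is non-decreasing. By the weak type maximal inequality for the measure $d\sigma$, the function
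\[
k(t)=1+\sup_{t'\ne t}\frac{|\sigma(t')-\sigma(t)|}{|t'-t|}
\]
satisfies $|\{k>a\}|\le C/a$ for all $a>0$. Since $16n\theta<1$, it is enough to prove that
\begin{equation}\label{eqn: pointwise}
C^{-1}k(t)^{-8\theta}\le\Lambda(te_1,s)\le Ck(t)^{8\theta}\qquad\text{for }|t|\le\tfrac14,\ 0<s\le\tfrac12 .
\end{equation}

Fix such a point with $k$ finite, and translate it to the origin. Write $k$ and $\sigma_0$ for the values of $k(\cdot)$ and $\sigma(\cdot)$ there. Subtract constants so that $u_\sigma(0,0)=0$. Put $u=u_{\sigma_0}$ and $H(z)=u(0,z)$; the function $H$ is increasing. Since $u_{\sigma(t)}(t,0)\le0$, \eqref{eqn: power} gives
\begin{equation}\label{eqn: flat}
u(t,0)\le(u-u_{\sigma(t)})(t,0)\le C(kt^2)^{1-\theta}.
\end{equation}
Let $s\le s_*:=\epsilon k^{-8}$, where $\epsilon>0$ is a small dimensional constant. In the next two steps, $a\lesssim b$ means $a\le Cs^{-2\theta}b$.

\emph{Step 2) The function $u$ is almost independent of $t$ on $Q=[-s^{7/8},s^{7/8}]\times[-2s,2s]$.}
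By \eqref{eqn: flat} and \eqref{eqn: power},
\[
u(\pm s^{1/2},0)\lesssim s^{7/8},\qquad\max_Q|u|\lesssim s^{7/8},\qquad s^{3/4}\lesssim u(\pm s^{1/2},0)-u(\pm s^{1/2},-s^{3/4}).
\]
So the values of $u$ at the two points $(\pm s^{1/2},-s^{3/4})$ are less than $\min_Qu$. Let $(t,z),(t',z)\in Q$. The segment from $(t',z)$ to one of these two points passes through a point $(t,z')$ with $|z'-z|\le Cs^{9/8}$. By quasiconvexity, $u(t,z')\le u(t',z)$. Hence $u(t,z)-u(t',z)\lesssim s^{9/8}$, and therefore
\begin{equation}\label{eqn: independent}
|u(t,z)-H(z)|\lesssim s^{9/8}\qquad\text{on }Q.
\end{equation}

\emph{Step 3) The function $H$ is almost convex.}
We show that, for $z_0\in\{-2s,0\}$,
\begin{equation}\label{eqn: midpoint}
H(z_0+s)\le\tfrac12\big(H(z_0)+H(z_0+2s)\big)+s^{65/64}.
\end{equation}
Let $a=\frac12(H(z_0+2s)-H(z_0))$, so that $s\lesssim a\lesssim s$. Let $g=u-u_{\sigma_0+\rho}$, where $\rho=s^{1/16}$. Then $u-g$ is quasiconvex, $g$ is strictly increasing in $t$, and
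\begin{equation}\label{eqn: g}
|g(t,z)-g(t,0)|\lesssim s^{17/16}\ \text{ on }Q,\qquad s^{15/16}\lesssim g(s^{7/8},0).
\end{equation}
Let $N=\lfloor s^{-1/32}\rfloor$. Since $(N+1)a\lesssim s^{31/32}$, there are $0=t_0<\dots<t_{N+1}\le s^{7/8}$ with $g(t_j,0)=ja$. By \eqref{eqn: power}, the lengths $l_j=t_{j+1}-t_j$ lie in $[s^2,1]$. So for some $1\le j\le N$,
\[
\log(l_j/l_{j-1})\le2N^{-1}\log(1/s).
\]
The segment from $(t_{j-1},z_0)$ to $(t_{j+1},z_0+2s)$ therefore passes through a point $(t_j,z')$ with
\[
z'=z_0+\frac{2s\,l_{j-1}}{l_{j-1}+l_j}\ge z_0+s-Cs^{33/32}\log(1/s).
\]
By \eqref{eqn: independent} and \eqref{eqn: g}, up to errors $\lesssim s^{17/16}$, the function $u-g$ equals $H(z_0)-(j-1)a$ at both ends of this segment and $H(z')-ja$ at $(t_j,z')$. Quasiconvexity gives $H(z')-H(z_0)-a\lesssim s^{17/16}$. Also $H(z_0+s)-H(z')\lesssim s^{33/32}\log(1/s)$. Adding these two inequalities proves \eqref{eqn: midpoint}.

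\emph{Step 4) Summation over scales.}
Since $H(0)=0$, \eqref{eqn: midpoint} gives
\[
\frac{H(s)}s\le\frac{H(2s)}{2s}+s^{1/64},\qquad\frac{|H(-s)|}s\ge\frac{|H(-2s)|}{2s}-s^{1/64}.
\]
Sum over the scales $s=2^{-i}s_*$, and use \eqref{eqn: power} at the scale $s_*$. For every such $s$,
\[
\frac{H(s)}s\le Cs_*^{-\theta},\qquad\frac{|H(-s)|}{s}\ge\frac{s_*^\theta}C-Cs_*^{1/64}\ge\frac{s_*^\theta}{2C}.
\]
By Lemma \ref{lem: local} and \eqref{eqn: slow}, both $H(s)/s$ and $|H(-s)|/s$ are comparable to $\Lambda(0,s)$. This proves \eqref{eqn: pointwise} at these scales. The other scales follow from \eqref{eqn: slow}.
\end{proof}

\begin{Prop}\label{prop: volume}
Identify $\Omega$ with $p(\Omega)$. For every convex body $K\subset p(\Omega)$ and every Borel set $Z\subset K$,
\[
\frac1C\Big(\frac{|Z|}{|K|}\Big)^2\le\frac{m(Z)}{m(K)}\le C\Big(\frac{|Z|}{|K|}\Big)^{1/2}.
\]
\end{Prop}

\begin{proof}
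In a chart, $m$ is comparable to Lebesgue measure in $x$. So in the coordinate $\xi$, its average density on $B_s(\xi)$ is comparable to $\Lambda(\xi,s)^n$. By \eqref{eqn: line} and Fubini's theorem, these averages are locally bounded in $L^2$ as $s\to0$. Hence $m=J\,d\xi$, where $J\approx\lim_{s\to0}\Lambda(\cdot,s)^n$ almost everywhere. We claim that for some number $J_K>0$,
\begin{equation}\label{eqn: RH}
\int_K(J/J_K)^{\pm2}\,d\xi\le C|K|.
\end{equation}

Let $\ell=\diam K$, and let $K'$ be the projection of $K$ along a diameter. Then $K$ lies in a cylinder with base $K'$ and height $\ell$. The length of the fibres of $K$ is a concave function on $K'$ with maximum $\ell$, so $\ell\,\mathcal H^{n-1}(K')\le n|K|$.

Suppose first that $\ell$ is less than a small universal constant. Since \eqref{eqn: RH} is affine invariant, we may work with the local map of Lemma \ref{lem: local}. Apply \eqref{eqn: line} to each fibre $I$ of the cylinder. By \eqref{eqn: slow}, the numbers $\Lambda(\xi_I,\ell)^n$ are all comparable to one number $J_K$. Fubini's theorem gives \eqref{eqn: RH}.

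Otherwise, cover each fibre of $K$ by a bounded number of segments of a fixed small length. For these segments $\Lambda\approx1$ at the scale of their length. So \eqref{eqn: line} gives $\int_KJ^{\pm2}\le C\mathcal H^{n-1}(K')\le C|K|$, and we take $J_K=1$.

By \eqref{eqn: RH} and the Cauchy--Schwarz inequality,
\[
m(Z)\le CJ_K|Z|^{1/2}|K|^{1/2},\qquad|Z|^2\le m(Z)\int_KJ^{-1}\le C\,m(Z)\,|K|/J_K .
\]
Taking $Z=K$ gives $m(K)\approx J_K|K|$, and the proposition follows.
\end{proof}

\section{Proof of the main theorem}\label{sec: proof}

Constants may now also depend on $\lambda$ and $r_0$. By Kantorovich duality \cite[Theorem 5.10]{Vil09}, there are continuous functions $\phi$ on $\Omega$ and $\psi$ on $\Omega^*$ with
\[
\phi(x)=\max_{y\in\Omega^*}\{-c(x,y)-\psi(y)\},\qquad\psi(y)=\max_{x\in\Omega}\{-c(x,y)-\phi(x)\},
\]
such that every optimal plan is supported in the zero set $\Gamma$ of
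\[
G(x,y)=\phi(x)+\psi(y)+c(x,y)\ge0 .
\]
We will use the identity
\begin{equation}\label{eqn: gap}
\Delta(x,x';y,y')=G(x',y)-G(x,y)-G(x',y')+G(x,y').
\end{equation}
The formula for $\phi$ shows that, for $x_0,x_1\in\Omega$ and $y\in\Omega^*$,
\begin{equation}\label{eqn: G qc}
G(x,y)\le\max_{i=0,1}G(x_i,y)\qquad\text{for }x\in\Omega\cap\Seg_y[x_0,x_1].
\end{equation}

Let $(\bar x,\bar y)\in\Gamma$ satisfy the lower bounds in the first part of the theorem. Fix a regular point $y_0\in\Omega^*$ with $d^*(y_0,\bar y)<r_0/2$, and identify $\Omega$ with the convex body $p(\Omega)$. For $h>G(\bar x,y_0)$, consider the section
\[
S_h=\{x\in\Omega\mid G(x,y_0)\le h\}.
\]
It is convex by \eqref{eqn: G qc}, and it contains a relative neighbourhood of $\bar x$. So it is a convex body, and regular points of $\Omega$ are dense in it.

\subsection{Sections are balanced}

\begin{Lem}\label{lem: balance}
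There is a constant $M$ with the following property. Let $x_1\in S_h$ be regular and let $w\in\Omega^*$. If $\Delta(x_1,\cdot\,;y_0,w)\le h$ on $S_{2h}$, then $\Delta(x_1,\cdot\,;y_0,w)\ge-Mh$ on $S_{2h}$.
\end{Lem}

\begin{proof}
Write $S=S_{2h}$ and $f_y=\Delta(x_1,\cdot\,;y_0,y)$. Identify $\Omega^*$ with a convex body, using the dual of Lemma \ref{lem: global} at $x_1$. For $a>0$, the polar set
\[
P_a=\{y\in\Omega^*\mid f_y\le a\text{ on }S\}
\]
is a convex body containing $y_0$.

\emph{Step 1)} We show that $\nu(P_{h/2})\le\mu(S)$. Let $(x,y)\in\Gamma$ with $y\in P_{h/2}$. Let $Z\subset\Omega\cap\Seg_y[x_1,x]$ be connected and contain $x_1$ and $x$. By \eqref{eqn: G qc}, $G(\cdot,y)\le G(x_1,y)$ on $Z$. So for $x'\in Z\cap S$, \eqref{eqn: gap} gives
\[
G(x',y_0)\le G(x_1,y_0)+f_y(x')\le\tfrac32h .
\]
Thus $Z\cap S$ is non-empty, open and closed in $Z$. Hence $x\in S$, and the claim follows.

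\emph{Step 2)} We show that $m(S)\le Cm^*(Q)$, where
\[
Q=\{y\in\Omega^*\mid\osc_Sf_y\le M_1h\}
\]
and $M_1\ge1$ is a suitable constant. Let $o$ be the centroid of $S$, and put
\[
S'=(1-t)\bar x+\tfrac t2o+\tfrac t2S .
\]
By \eqref{eqn: qs}, we can fix a constant $t>0$ such that $S'$ lies within $d$-distance less than $r_0$ of $\bar x$. Proposition \ref{prop: volume} and the lower bound on $\mu$ give $m(S)\le C\mu(S')$.

Let $(x,y)\in\Gamma$ with $x\in S'$. By \eqref{eqn: gap}, $\max_Sf_y\le f_y(x)+2h$. Let $x''$ minimize $f_y$ on $S$. The centroid satisfies $o\in\frac1{n+1}x''+\frac n{n+1}S$. Hence $x\in\tau x''+(1-\tau)S$ with $\tau=t/(2n+2)$. Lemma \ref{lem: harnack} gives
\[
f_y(x)\le\max_Sf_y-\kappa(\tau)\osc_Sf_y .
\]
So $y\in Q$ if $M_1=2/\kappa(\tau)$. Therefore $\mu(S')\le\nu(Q)\le\lambda m^*(Q)$.

\emph{Step 3)} Let $P=P_{M_1h}$. It contains $w$ and $Q$. By the dual of Lemma \ref{lem: harnack}, the homothety with centre $y_0$ and ratio $\frac12$ maps $P_a$ into $P_{(1-\kappa(1/2))a}$. Applying it a bounded number of times, and using the dual of \eqref{eqn: qs}, we get a copy $P'$ of $P$ that lies in $P_{h/2}$ and within distance less than $r_0$ of $\bar y$. The dual of Proposition \ref{prop: volume} and Steps 1 and 2 give
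\[
m^*(P)\le C\nu(P')\le Cm(S)\le Cm^*(Q).
\]
Using the proposition again, $|Q|\ge|P|/C$.

So, for a small constant $\tau'>0$, the set $Q$ contains a point $y$ of $\tau'w+(1-\tau')P$. Fix $x\in S$. The function $y'\mapsto f_{y'}(x)$ is at most $M_1h$ on $P$. The dual of Lemma \ref{lem: harnack} gives
\[
-M_1h\le f_y(x)\le M_1h-\kappa(\tau')\big(M_1h-f_w(x)\big).
\]
Hence $f_w(x)\ge-2M_1h/\kappa(\tau')$.
\end{proof}

\subsection{Sections shrink}

\begin{Lem}\label{lem: shrink}
There are constants $\alpha>0$ and $C$ such that $\diam_dS_h\le Ch^\alpha$ for all $h>G(\bar x,y_0)$.
\end{Lem}

\begin{proof}
By \eqref{eqn: holder}, there is a finite set $Y_0\subset\Omega^*$, of universally bounded cardinality, such that each $y\in\Omega^*$ has a point $y_*\in Y_0$ with $|\Delta(x,x';y,y_*)|\le d(x,x')/4$ for all $x,x'\in\Omega$. Define
\[
E(h)=\sum_{y_*\in Y_0}\ \max_{x\in S_h}\Delta(\bar x,x;y_0,y_*).
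\]
Each term is non-decreasing in $h$ and lies in $[0,\diam_dS_h]$. Put $R=\diam_dS_{2h}$. We claim that there are constants $C_1$ and $\tau\in(0,\frac18)$ such that
\begin{equation}\label{eqn: dichotomy}
R\le C_1h\qquad\text{or}\qquad E(2h)-E(h)\ge\tau R .
\end{equation}
Suppose that both inequalities fail.

\emph{Step 1)} By the definition of $d$, there is $y\in\Omega^*$ such that $\Delta(\bar x,\cdot\,;y_0,y)$ oscillates by at least $R/2$ on $S_{2h}$. So for some $y_*\in Y_0$ the corresponding oscillation is at least $R/4$. The term of $E$ belonging to $y_*$ increases by less than $\tau R$ between $h$ and $2h$. Hence there are a regular point $x_1\in S_h$ and a point $x_2\in S_{2h}$ such that $u=\Delta(x_1,\cdot\,;y_0,y_*)$ satisfies
\[
u\le\tau R\ \text{ on }S_{2h},\qquad u(x_2)\le-R/8 .
\]

Let $w_t$ be the segment from $y_0$ to $y_*$ given by the dual of Lemma \ref{lem: global} at $x_1$. Fix a universal $t_0\in(0,1)$ such that $d^*(y_0,w_t)<1/L$ for $t\le t_0$. By the dual of Lemma \ref{lem: harnack},
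\[
\Delta(x_1,x_2;y_0,w_{t_0})\le-\kappa(t_0)R/8 .
\]
So, if $C_1$ is large, there is $w=w_t$ with $t\le t_0$ such that $f=\Delta(x_1,\cdot\,;y_0,w)$ satisfies
\begin{equation}\label{eqn: x2}
f(x_2)=-(M+1)h .
\end{equation}
Since $w\in\Seg_{x_1}[y_0,y_*]$, we also have
\begin{equation}\label{eqn: nested}
f\le\max\{0,u\}\qquad\text{on }\X .
\end{equation}

\emph{Step 2)} We show that
\begin{equation}\label{eqn: modulus}
|f(x)-f(x')|\le C\big(d(x,x')/R\big)^{1/2}|f(x_2)|\qquad\text{for }x,x'\in S_{2h}.
\end{equation}
The function $u$ is $1$-Lipschitz for $d$. So by \eqref{eqn: nested}, $f\le0$ at all points of $\X$ within distance $R/8$ of $x_2$. Work in a chart at $(x_2,y_0)$. Put $R_0=1/(8L)$, and let $B'$ be the coordinate ball with centre $x_2$ and radius $\min\{R,R_0\}/(8L)$. Then $f\le0$ on $B'$, so \eqref{eqn: osc} gives $\osc_{B'}f\le3|f(x_2)|$.

If $R\le R_0$, then $S_{2h}\subset B_{LR}(x_2)$ in this chart, and \eqref{eqn: modulus} follows from \eqref{eqn: osc} with $B=B_{2LR}(x_2)$. If $R>R_0$, then \eqref{eqn: osc} with $B=U$ gives $d^*(y_0,w)\le C|f(x_2)|$, and \eqref{eqn: modulus} follows from \eqref{eqn: holder}.

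\emph{Step 3)} Let $x\in S_{2h}$, and put $x'=(1-s)x+sx_2\in S_{2h}$ in the coordinate $p$. By Lemma \ref{lem: harnack}, $u(x')\le\tau R-\kappa(s)R/8$. If $\tau\le\kappa(s)/8$, then \eqref{eqn: nested} gives $f(x')\le0$. By \eqref{eqn: qs}, \eqref{eqn: x2} and \eqref{eqn: modulus},
\[
f(x)\le Cs^{1/4}(M+1)h .
\]
Choose $s$ so that the right side is at most $h$, and then take $\tau=\kappa(s)/8$. Now $f\le h$ on $S_{2h}$, so \eqref{eqn: x2} contradicts Lemma \ref{lem: balance}. This proves \eqref{eqn: dichotomy}.

\emph{Step 4)} We have $E(2h)\le\#Y_0\cdot R$. So \eqref{eqn: dichotomy} gives
\[
E(h)\le\max\{Ch,\ 2^{-\alpha}E(2h)\},\qquad\text{where }2^{-\alpha}=1-\tau/\#Y_0 .
\]
Since $E$ is bounded and $\alpha<1$, iteration gives $E(h)\le Ch^\alpha$. Using \eqref{eqn: dichotomy} again, $R\le C_1h+E(2h)/\tau\le Ch^\alpha$ for $h\le1$. For $h>1$ the lemma is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
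Let $x\in\Omega$ and $h>G(x,\bar y)$. Choose the regular point $y_0$ so close to $\bar y$ that $G(\bar x,y_0)<h$ and $G(x,y_0)<h$. Lemma \ref{lem: shrink} gives $d(x,\bar x)\le Ch^\alpha$, with constants independent of $y_0$. Letting $h\downarrow G(x,\bar y)$, and arguing dually, we get
\[
d(x,\bar x)\le CG(x,\bar y)^\alpha,\qquad d^*(y,\bar y)\le CG(\bar x,y)^\alpha\qquad\text{for }x\in\Omega,\ y\in\Omega^* .
\]
If $(x,y)\in\Gamma$, then \eqref{eqn: gap} and \eqref{eqn: holder} give
\[
G(x,\bar y)+G(\bar x,y)=\Delta(\bar x,x;\bar y,y)\le\min\{d(x,\bar x),d^*(y,\bar y)\}.
\]
This proves \eqref{eqn: main} on $\Gamma\supset\spt\gamma$.

If the lower bounds hold everywhere, then \eqref{eqn: main} holds for any two points of $\Gamma$. By the formulas for $\phi$ and $\psi$, the set $\Gamma$ projects onto both $\Omega$ and $\Omega^*$. So it is the graph of a bi-H\"older homeomorphism. Every optimal plan is concentrated on this graph, which gives uniqueness.

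Finally, the constants depend on $c,\Omega,\Omega^*$ only through $L$. Their uniformity therefore follows from Lemma \ref{lem: atlas}.
\end{proof}

\end{document}
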